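# What Every Test of a Theory Must Know

Claude

*Autonomous unpublished manuscript*

In 1992, K. Kelly pointed out that the basis theorems of recursion theory compare two things a scientist might do with a theory: test it, and derive its predictions [4]. Suppose the theory specifies the whole data sequence $t$, and a computer can refute it with certainty. If $t$ has finite range, then $t$ is recursive. Otherwise $t$ need not even be arithmetic. Kelly and O. Schulte pursued this contrast in [5]. In that work the scientist is fixed and the theory varies. Here I ask the opposite question. Fix an arbitrary theory $t$, and consider all the oracles with whose help it can be tested. What must every one of them know?

The answer is all or nothing, and which it is depends only on how fast $t$ grows. Let $\alpha$ be a recursive ordinal. If $t$ is bounded by a function recursive in $0^{(\alpha)}$, then the $\alpha$th jump of every test computes $t$. If not, then the $\alpha$th jumps of the tests compute nothing in common beyond $0^{(\alpha)}$. At the first level $\beta$ at which $t$ is bounded, there is a least $\beta$th jump of a test, namely $t\oplus 0^{(\beta)}$. The last statement comes from a join theorem for $\Pi^0_1$ singletons, in which growth plays the part usually played by non-computability.

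Kelly asked what background knowledge $K$ must be like for the basis theorems to hold. The results above settle the relativized form of this question. Testability over $K$ implies derivability, for all sufficiently strong oracles, exactly when $K$ is $\sigma$-compact. For every other $K$, no fixed countable number of jumps closes the gap. Nothing is assumed about the definability of $K$. One consequence is purely topological: a separable metrizable space is $\sigma$-compact if and only if every function into it from a subspace of $2^\omega$ with closed graph is Borel.

The closest earlier result that I know is due to Kihara, Ng and Pauly [7, Lemmas 7.29 and 7.30]. They show that if $t$ has no $0'$-recursive bound, then no non-recursive total function is enumeration reducible to the set of finite sequences that $t$ does not extend. This gives level $0$ of the dichotomy under a stronger hypothesis. Kihara and Pauly study the degrees of closed singletons in [8]. I claim no priority for level $0$. The contribution here is the exact threshold at every level, the least jump, and the join theorem. The model for the last is the theorem of Shore and Slaman [12], which gives an oracle $y$ with $y^{(\beta)}\le_T y\oplus t$ whenever $t\not\le_T0^{(\gamma)}$ for all $\gamma<\beta$. Their oracle need not test $t$, and for binary $t$ and $\beta>0$ it cannot.

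As for background knowledge, Hurewicz's theorem finds a relatively closed copy of $\omega^\omega$ in each analytic set that is not $\sigma$-compact [3, 21.18]. This is the usual route to results of this kind (compare [1, Theorem 7.46]). It is not available for arbitrary $K$, which may contain no copy of $\omega^\omega$ at all.

## 1. Complete Hypotheses, Tests, and Background Knowledge

Let $\omega^*$ be the set of finite sequences of natural numbers, and let $\sigma*i$ be $\sigma$ followed by $i$. A *tree* is a subset $T$ of $\omega^*$ closed under initial segments, and $[T]$ is its set of infinite paths. As in [4], ***background knowledge*** is an arbitrary set $K\subseteq\omega^\omega$, a ***complete hypothesis*** is a singleton $\{t\}$, and a ***method*** is a map $\phi:\omega^*\to\{0,1,\#\}$.

The method *refutes $\{t\}$ over $K$ with certainty* if, for each $x\in K$, we have $x\ne t$ just when $\phi$ produces an output other than $\#$ along $x$ and the first such output is $0$. It *verifies $\{t\}$ over $K$ in the limit* if, for each $x\in K$, we have $x=t$ just when $\phi(x|n)=1$ for all large $n$. A hypothesis excluded by $K$ needs no test, so we define:

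> $y$ ***tests*** $t$ ***over*** $K$ $\Leftrightarrow$ $t\in K$ and some $y$-recursive method refutes $\{t\}$ over $K$ with certainty.

When $K$ is not mentioned, $K=\omega^\omega$.

**Fact 1.1:** For $t\in K$, the following are equivalent:

(a) $y$ tests $t$ over $K$.

(b) Some $y$-recursive tree $T$ has $[T]\cap K=\{t\}$.

(c) Some $y$-recursive method verifies $\{t\}$ over $K$ in the limit.

*Proof:* Given (a), let $T$ consist of the sequences along which the method has not yet produced $0$ as its first output other than $\#$. Given (c), choose $n$ with $\phi(t|m)=1$ for all $m\ge n$, and let $T=\{\sigma:\phi(\sigma|m)=1\text{ whenever }n\le m\le|\sigma|\}$. Given (b), say $0$ once the data leave $T$. Until then, say $\#$ to obtain (a), or $1$ to obtain (c). ■

Fix a path through Kleene's $\mathcal O$ containing a notation for each recursive ordinal, and define the jumps $y^{(\alpha)}$ along it (see [10]).

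> $t$ ***is*** $z$***-bounded*** $\Leftrightarrow$ some $z$-recursive $f$ has $t(n)\le f(n)$ for all $n$.
>
> The ***growth rank*** $\mathrm{gr}(t)$ is the least recursive $\gamma$ such that $t$ is $0^{(\gamma)}$-bounded, or $\omega_1^{CK}$ if there is none.

The classical basis theorem takes the following form.

**Fact 1.2:** If $y$ tests $t$ and $t$ is $z$-bounded, then $t\le_T y\oplus z$.

*Proof:* Let $T\le_Ty$ have $[T]=\{t\}$, and let $f\le_Tz$ bound $t$. By König's lemma, for each $n$ there is an $m>n$ such that all nodes of $T$ of length $m$ bounded by $f$ have the same value at $n$. Search for such an $m$. The common value is $t(n)$. ■

## 2. Tags and Countdowns

A test that rejects as soon as the data depart from $t$ computes $t$ [4, Fact 4.2.4]. So a test that is to know little must delay. To ensure that the delay ends, we attach an ordinal countdown to it. The apparatus of this section is a version of Steel's forcing with tagged trees, and Lemma 2.1 is a form of his retagging lemma [13].

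A ***tag*** is a recursive ordinal or the symbol $\infty$, which exceeds all ordinals.

> $h$ ***is a tagging*** $\Leftrightarrow$ $h$ maps a nonempty tree to tags, $h(\varnothing)=\infty$, and whenever $\nu$ is a child of $\mu$ in that tree, either $h(\nu)<h(\mu)$ or $h(\nu)=h(\mu)\in\{0,\infty\}$.

A ***condition*** is a finite tagging. A tagging $h$ is ***total*** if its domain is $\omega^*$. In that case $T_h=\{\sigma:h(\sigma)>0\}$ is a tree.

Let $\theta_\gamma=1+\omega\cdot\gamma$, so that $\theta_0=1$ and $\theta_{\gamma+1}=\theta_\gamma+\omega$. Let $h_\gamma$ be the tagging obtained from $h$ by changing each tag $\ge\theta_\gamma$ to $\infty$. A $\gamma$***-condition*** is a condition $p$ with $p=p_\gamma$. For any condition $p$, define
$$\mathrm{Ext}_\gamma(p)=\{r_\gamma: r\text{ is a }(\gamma+1)\text{-condition and }r\supseteq p_{\gamma+1}\}.$$
If $q\supseteq p$ is a condition, then $q_\gamma\in\mathrm{Ext}_\gamma(p)$, as witnessed by $r=q_{\gamma+1}$.

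Each nonzero ordinal tag is uniquely of the form $\theta_\delta+k$ with $k\in\omega$. We code it by $k$ and the notation for $\delta$. Then $\mathrm{Ext}_\gamma(p)$ is RE, uniformly in $\gamma$ and $p_{\gamma+1}$.

**Lemma 2.1:** If $c\in\mathrm{Ext}_\gamma(p)$, then there is a condition $q\supseteq p$ with $q_\gamma=c$ in which each node outside $\mathrm{dom}(p)$ has a tag below $\theta_{\gamma+1}$.

*Proof:* Let $c=r_\gamma$, where $r\supseteq p_{\gamma+1}$ is a $(\gamma+1)$-condition. Call the nodes of $\mathrm{dom}(r)-\mathrm{dom}(p)$ *new*. For new $\nu$, put $q(\nu)=r(\nu)$ if $r(\nu)<\theta_\gamma$. Otherwise put $q(\nu)=\theta_\gamma+k(\nu)$, where
$$k(\nu)=\max\{|\nu'|-|\nu|:\nu\subseteq\nu'\in\mathrm{dom}(r),\ r(\nu')\ge\theta_\gamma\}.$$
Then $q_\gamma=c$, and $q(\nu)<\theta_{\gamma+1}$ for new $\nu$. Since positive ordinal tags strictly decrease along branches of $r$, we also have $q(\nu)\le r(\nu)$ for new $\nu$.

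It remains to check the tagging rule at a new node $\nu$ with parent $\mu$.

- If $\mu$ is old and $p(\mu)\ge\theta_{\gamma+1}$, then $q(\nu)<q(\mu)$.
- If $\mu$ is old and $p(\mu)<\theta_{\gamma+1}$, then $q(\mu)=r(\mu)$ is an ordinal, and the rule follows from $q(\nu)\le r(\nu)$.
- If $\mu$ is new and $r(\mu)<\theta_\gamma$, then $q$ agrees with $r$ at both nodes.
- If $\mu$ is new and $r(\mu)\ge\theta_\gamma$, then either $q(\nu)<\theta_\gamma$ or $k(\nu)<k(\mu)$. Either way $q(\nu)<q(\mu)$. ■

Let $\Phi^\gamma_e(c)$ be the partial function computed by machine $e$ with oracles $c$ and $0^{(\gamma)}$. A computation diverges if it queries $c$ outside its domain.

> $p$ ***settles*** $(\gamma,e)$ $\Leftrightarrow$ either $\Phi_e^\gamma(p_\gamma)(e)$ converges, or $\Phi^\gamma_e(c)(e)$ diverges for every $c\in\mathrm{Ext}_\gamma(p)$.

This property depends only on $p_{\gamma+1}$, and $0^{(\gamma+1)}$ decides it uniformly.

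**Lemma 2.2:** Let $h$ be a total tagging and $\beta$ a recursive ordinal. Suppose that each $(\gamma,e)$ with $\gamma<\beta$ is settled by some condition $p\subseteq h$. Then $T_h^{(\beta)}\le_T h_\beta\oplus0^{(\beta)}$.

*Proof:* Let $W_\gamma=h_\gamma\oplus0^{(\gamma)}$. Then $T_h\le_TW_0$, and $W_\gamma\le_TW_\delta$ uniformly for $\gamma\le\delta\le\beta$.

Also $W_\gamma'\le_TW_{\gamma+1}$, uniformly for $\gamma<\beta$. Given $e$, search for a condition $p\subseteq h_{\gamma+1}$ that settles $(\gamma,e)$. If $\Phi_e^\gamma(p_\gamma)(e)$ converges, so does $\Phi_e^\gamma(h_\gamma)(e)$. Otherwise the latter diverges, since the restriction of $h_\gamma$ to any finite tree containing $\mathrm{dom}(p)$ belongs to $\mathrm{Ext}_\gamma(p)$.

Effective transfinite recursion now gives $T_h^{(\gamma)}\le_TW_\gamma$ uniformly for $\gamma\le\beta$. At successors use the reduction just described. At a limit $\lambda$ use the uniform reductions of the earlier $W_\gamma$ to $W_\lambda$. ■

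## 3. Threading a Hypothesis through a Tagging

Fix $t\in\omega^\omega$. The difficulty is that $t$ is prescribed in advance, while the searches that control the jumps must run without knowledge of $t$. Such a search might start a countdown on $t$ itself. We will show that a fast-growing $t$ slips past it.

> $p$ ***is a*** $t$***-condition*** $\Leftrightarrow$ $p$ is a condition, and the nodes it tags $\infty$ are exactly the initial segments of $t$ in its domain.
>
> $\nu$ ***is a marker*** $\Leftrightarrow$ $\nu=(t|n)*(t(n)+j)$ for some $n$ and some $j\in\{1,2\}$.
>
> $q$ ***is a safe extension of*** $p$ $\Leftrightarrow$ $q\supseteq p$ is a $t$-condition that gives tag $0$ to no marker outside $\mathrm{dom}(p)$.

Markers are reserved for coding. Safe extension is transitive. If a total tagging $h$ is a union of $t$-conditions, then $[T_h]=\{t\}$, because along any other sequence the tags become ordinals and then fall to $0$.

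Any finite set of nodes, with their initial segments, can be added safely to a $t$-condition. Tag the new initial segments of $t$ with $\infty$, the new markers with $1$, and the other new nodes with $0$. Call this ***padding***.

The next lemma combines two familiar ideas. Waiting for a function to outgrow a search is the method of [9]. Protecting a false sequence in order to force divergence is in the spirit of the Kumabe–Slaman forcing used in [12].

**Lemma 3.1:** Let $\gamma<\mathrm{gr}(t)$, let $p$ be a $t$-condition, and let $S$ be a set of pairs of $\gamma$-conditions that is RE in $0^{(\gamma)}$. Then one of the following holds:

(i) $p$ has a safe extension $q$ such that no pair in $S$ has both members in $\mathrm{Ext}_\gamma(q)$.

(ii) $p$ has safe extensions $q,q'$ with $(q_\gamma,q'_\gamma)\in S$.

In either case the new ordinal tags can be taken below $\theta_{\gamma+2}$.

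*Proof:* Let $\ell$ exceed the length of each node of $p$, and let $\tau=t|\ell$. Pad $p$ to include $\tau$ and all markers of length at most $\ell$. Then $\tau$ is a leaf of $\mathrm{dom}(p)$.

For each finite $\sigma\supseteq\tau$, form $p[\sigma]$ by adding to $p$ the nodes
$$(\sigma|m)*(\sigma(m)+j)\qquad(\ell\le m<|\sigma|,\ \ j\in\{0,1,2\}).$$
Tag an added node $\nu$ with $\infty$ if it is an initial segment of $t$, and with $\theta_{\gamma+1}+(|\sigma|-|\nu|)$ otherwise. Then $p[\sigma]$ is a safe extension of $p$, whether or not $t$ extends $\sigma$. In $p[\sigma]_{\gamma+1}$, *all* the added nodes have tag $\infty$. So $\mathrm{Ext}_\gamma(p[\sigma])$ is RE uniformly in $\sigma$, without any use of $t$.

If for some $\sigma$ no pair in $S$ has both members in $\mathrm{Ext}_\gamma(p[\sigma])$, then (i) holds with $q=p[\sigma]$.

Otherwise, a search recursive in $0^{(\gamma)}$ finds such a pair $(c_\sigma,c'_\sigma)$ for every $\sigma\supseteq\tau$. Let $g(\sigma)$ be the largest $i$ with $\sigma*i\in\mathrm{dom}(c_\sigma)\cup\mathrm{dom}(c'_\sigma)$, or $0$ if there is none. Define $f(n)=\tau(n)$ for $n<\ell$, and for $n\ge\ell$ define
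$$f(n)=\max\{g(\sigma):\sigma\supseteq\tau,\ |\sigma|=n,\ \sigma(m)\le f(m)\text{ for all }m<n\}.$$
Then $f\le_T0^{(\gamma)}$. If $t(n)\le g(t|n)$ for all $n\ge\ell$, then by induction $f$ bounds $t$, contrary to $\gamma<\mathrm{gr}(t)$. So fix $n\ge\ell$ and $\sigma=t|n$ with $t(n)>g(\sigma)$.

Lemma 2.1 gives $q\supseteq p[\sigma]$ with $q_\gamma=c_\sigma$ and with all new tags below $\theta_{\gamma+1}$. Consider any node that is a marker or an initial segment of $t$. If its length is at most $n$, it already belongs to $\mathrm{dom}(p[\sigma])$. If it is longer, it extends $\sigma*i$ for some $i\ge t(n)>g(\sigma)$, so it lies outside $\mathrm{dom}(q)$. Thus no such node is new, and $q$ is a safe extension of $p$. Obtain $q'$ from $c'_\sigma$ in the same way. Then (ii) holds. ■

**Lemma 3.2:** Let $\gamma<\mathrm{gr}(t)$, let $p$ be a $t$-condition, and let $e\in\omega$.

(a) Some safe extension of $p$, with new ordinal tags below $\theta_{\gamma+2}$, settles $(\gamma,e)$.

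(b) If $A\not\le_T0^{(\gamma)}$, then $p$ has a safe extension $q$ such that $\Phi_e^\gamma(h_\gamma)\ne A$ for every total tagging $h\supseteq q$.

*Proof:* (a) Apply Lemma 3.1 to $S=\{(c,c):\Phi^\gamma_e(c)(e)\text{ converges}\}$.

(b) Let $S$ consist of the pairs $(c,c')$ such that $\Phi_e^\gamma(c)$ and $\Phi^\gamma_e(c')$ converge to different values at some argument. In case (ii), one of $q,q'$ already yields a value that disagrees with $A$. In case (i), suppose that $h\supseteq q$ and $\Phi_e^\gamma(h_\gamma)$ is total. Its value at $n$ is produced by some member of $\mathrm{Ext}_\gamma(q)$, and no member produces a different value. So searching $\mathrm{Ext}_\gamma(q)$ computes this function from $0^{(\gamma)}$, and it is not $A$. ■

## 4. Characterizations of What a Test Must Know

**Theorem 4.1:** Let $t\in\omega^\omega$ and let $\beta$ be a recursive ordinal. The following are equivalent:

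(a) $\beta\le\mathrm{gr}(t)$.

(b) Some tree $T$ has $[T]=\{t\}$ and $T^{(\beta)}\le_T T\oplus t\equiv_T t\oplus0^{(\beta)}$.

(c) Some $y$ that tests $t$ has $y^{(\beta)}\le_Ty\oplus t$.

*Proof:* (a) ⇒ (b). We build an increasing sequence of $t$-conditions with ordinal tags below $\theta_{\beta+1}$, starting with the root alone. Effectively list $\omega^*$, and also the pairs $(\gamma,e)$ with $\gamma<\beta$. Stage $s$ has three steps.

1. Pad to include the $s$th member of $\omega^*$.
2. If $\beta>0$, search for a safe extension, with ordinal tags below $\theta_{\beta+1}$, that settles the $s$th pair. One exists by Lemma 3.2(a).
3. Let $n$ exceed the length of every node used so far, and pad to include $t|n$. Add the marker $(t|n)*(t(n)+1+b)$ with tag $0$, where $b\in\{0,1\}$ is the $s$th bit of $0^{(\beta)}$.

Safety is decidable from $t$, and settling is decidable from $0^{(\beta)}$. So the union $h$ is a total tagging recursive in $t\oplus0^{(\beta)}$. Let $T=T_h$. Then $[T]=\{t\}$, and Lemma 2.2 gives $T^{(\beta)}\le_Tt\oplus0^{(\beta)}$.

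The markers outside $T$ are exactly those added in step 3. From $T\oplus t$ we can list them in order of length and read off $0^{(\beta)}$. Hence $T\oplus t\equiv_Tt\oplus0^{(\beta)}$.

(b) ⇒ (c) follows from Fact 1.1.

(c) ⇒ (a). If $\gamma=\mathrm{gr}(t)<\beta$, then Fact 1.2 gives $y\oplus t\le_Ty^{(\gamma)}<_Ty^{(\beta)}$ for each $y$ that tests $t$. ■

We can now answer the opening question. Define:

> $t$ ***reveals*** $A$ ***at level*** $\alpha$ $\Leftrightarrow$ $A\le_Ty^{(\alpha)}$ for every $y$ that tests $t$.

**Theorem 4.2:** Let $t\in\omega^\omega$, let $\beta=\mathrm{gr}(t)$, and let $\alpha$ be a recursive ordinal.

(a) If $\alpha<\beta$, then $t$ reveals $A$ at level $\alpha$ $\Leftrightarrow$ $A\le_T0^{(\alpha)}$. Indeed, for each countable collection $\mathcal A$ of sets there is a single tree $T$ with $[T]=\{t\}$ such that
$$A\le_TT^{(\gamma)}\ \Rightarrow\ A\le_T0^{(\gamma)}\qquad\text{for all }A\in\mathcal A\text{ and all }\gamma<\beta.$$

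(b) If $\alpha=\beta+\delta$, then $t$ reveals $A$ at level $\alpha$ $\Leftrightarrow$ $A\le_T(t\oplus0^{(\beta)})^{(\delta)}$. Indeed, the degree of $(t\oplus0^{(\beta)})^{(\delta)}$ is the least degree of the $\alpha$th jump of a test of $t$.

(c) $t$ reveals itself at level $\alpha$ $\Leftrightarrow$ $t$ is $0^{(\alpha)}$-bounded.

*Proof:* (a) Build an increasing sequence of $t$-conditions, this time without regard to effectiveness. Include every node by padding. For each $\gamma<\beta$ and each $e$, settle $(\gamma,e)$ by Lemma 3.2(a), and apply Lemma 3.2(b) to each $A\in\mathcal A$ with $A\not\le_T0^{(\gamma)}$. There are only countably many requirements.

Let $h$ be the union and $T=T_h$. If $\gamma<\beta$ and $A\in\mathcal A$ is recursive in $T^{(\gamma)}$, then $A=\Phi_e^\gamma(h_\gamma)$ for some $e$, by Lemma 2.2. So $A\le_T0^{(\gamma)}$. The first assertion follows by taking $\mathcal A=\{A\}$.

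(b) If $y$ tests $t$, then $t\oplus0^{(\beta)}\le_Ty^{(\beta)}$ by Fact 1.2. By Theorem 4.1, the reverse reduction holds for some test. Now take $\delta$ further jumps.

(c) If $\alpha<\beta$ then $t\not\le_T0^{(\alpha)}$, since $t$ bounds itself. So (c) follows from (a) and (b). ■

## 5. Characterizations of Background Knowledge

To apply Theorem 4.1 over an arbitrary $K$, we will measure how long $t$ agrees with each member of a list of possibilities excluded by $K$. These waiting times must outgrow every function computable from a given jump of the list itself. The next lemma finds such a list. Its proof applies Baire category to a discrete space, as in H. Friedman's Borel diagonalization theorem [2]. It then uses a countable closure argument like the one in Scheepers' proof of Telgársky's theorem on the Menger game [11].

**Lemma 5.1:** Let $D\subseteq2^\omega$ be nonempty, and let $f_e:(2^\omega)^\omega\to\omega^\omega$ be Borel for each $e\in\omega$. There is a $\sigma$-compact $C\subseteq2^\omega-D$ with the following property. For each $v\in2^\omega-C$ there is a list $d=(d_0,d_1,\dots)\in D^\omega$ such that
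$$\forall e\ \exists n\quad v\text{ and }d_n\text{ agree on their first }f_e(d)(n)\text{ bits.}$$

*Proof:* Give $D$ the *discrete* topology. Then $D^\omega$ is completely metrizable, with basic open sets $N_u=\{d:u\subset d\}$ for finite lists $u$ from $D$. This topology refines the usual one, so each $f_e$ remains Borel. A Borel map into a second countable space is continuous on a countable intersection of dense open sets [3, 8.38]. So there are dense open sets $G_i$ such that the restriction of each $f_e$ to $G=\bigcap_iG_i$ is continuous. By Baire's theorem, $G$ is dense.

For a finite list $u$ and a finite binary sequence $w$, define:

> $u$ $e$***-covers*** $w$ $\Leftrightarrow$ for some $n<|u|$, we have $w\subset u_n$, and $f_e(d)(n)=|w|$ for all $d\in G\cap N_u$.

Let $C_{e,u}$ be the set of $v\in2^\omega$ such that no finite list from $D$ extending $u$ $e$-covers an initial segment of $v$. This set is closed in $2^\omega$, and hence compact.

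It is also disjoint from $D$. For let $v\in D$, and choose $d\in G$ extending $u*v$. Let $k=f_e(d)(|u|)$. By continuity on $G$, every sufficiently long initial segment of $d$ $e$-covers $v|k$.

Choose a countable set $R$ of finite lists from $D$ that contains the empty list and has two closure properties:

1. If $u\in R$ and some extension of $u$ $e$-covers $w$, then some extension of $u$ in $R$ does so.
2. If $u\in R$ and $i\in\omega$, then $u$ has a proper extension $u'\in R$ with $N_{u'}\subseteq G_i$.

Such an $R$ exists because each $u$ calls for only countably many witnesses. Let $C=\bigcup\{C_{e,u}:e\in\omega,\ u\in R\}$.

Given $v\notin C$, build an increasing sequence in $R$, starting with the empty list. At stage $e$ we have some $u\in R$. Since $v\notin C_{e,u}$, property 1 gives an extension in $R$ that $e$-covers an initial segment of $v$. Extend it further by property 2 with $i=e$. The union $d$ of the sequence lies in $G$, so the covering arranged at stage $e$ gives the required $n$. ■

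For any countable ordinal $\beta$, some $z$ computes a presentation of $\beta$; we write $\beta<\omega_1^z$. Jumps of oracles above $z$ are then taken along a fixed $z$-notation. Sections 2 through 4 relativize to any such oracle without change.

**Theorem 5.2:** Let $K\subseteq\omega^\omega$ be arbitrary, and let $\beta<\omega_1^z$. There is a $\sigma$-compact $K_0\subseteq K$ such that each $t\in K-K_0$ is tested over $K$ by some $y\ge_Tz$ with $y^{(\beta)}\le_Ty\oplus t$.

*Proof:* Let $\iota(x)=0^{x(0)}1\,0^{x(1)}1\cdots$. This is a recursive homeomorphism of $\omega^\omega$ onto a proper subspace of $2^\omega$. Let $D=2^\omega-\iota[K]$.

For $d\in(2^\omega)^\omega$, let $f_e(d)$ be the function computed by machine $e$ from $(z\oplus d)^{(\beta)}$ if that function is total, and the zero function otherwise. Each $f_e$ is Borel. Take $C$ from Lemma 5.1 and let $K_0=\iota^{-1}[C]$. Since $C\subseteq\iota[K]$, this is a $\sigma$-compact subset of $K$.

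Let $t\in K-K_0$, and let $d\in D^\omega$ be the list supplied by the lemma for $v=\iota(t)$. Each $x\in K$ has $\iota(x)\ne d_n$ for all $n$, so we may define
$$\hat x(n)=\big\langle x(n),\ \text{the least }k\text{ with }\iota(x)|k\ne d_n|k\big\rangle,$$
using a recursive pairing function with $\langle a,k\rangle\ge k$. The map $x\mapsto\hat x$ is injective on $K$ and is computed by a $d$-recursive operator.

By the choice of $d$, for each $e$ there is an $n$ with $\hat t(n)>f_e(d)(n)$. So $\hat t$ is not $(z\oplus d)^{(\beta)}$-bounded. Theorem 4.1, relativized to $z\oplus d$, gives a tree $T$ with $[T]=\{\hat t\}$ such that $y=z\oplus d\oplus T$ satisfies
$$y^{(\beta)}\le_Ty\oplus\hat t\le_Ty\oplus t.$$

Finally, $y$ tests $t$ over $K$. On data from $x$, compute as much of $\hat x$ as the operator has produced. Say $0$ if that finite sequence lies outside $T$, and $\#$ otherwise. For $x\in K$, this method eventually says $0$ just when $\hat x\ne\hat t$, that is, just when $x\ne t$. ■

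**Theorem 5.3:** For arbitrary $K\subseteq\omega^\omega$, the following are equivalent:

(a) $K$ is $\sigma$-compact.

(b) There is a $z$ such that $t\le_Ty$ whenever $y\ge_Tz$ tests $t$ over $K$.

(c) There are $z$ and $\alpha<\omega_1^z$ such that $t\le_Ty^{(\alpha)}$ whenever $y\ge_Tz$ tests $t$ over $K$.

*Proof:* (a) ⇒ (b). Write $K=\bigcup_i[S_i]$, where the paths of the tree $S_i$ are bounded by a function $g_i$. Let $z$ compute all the $S_i$ and $g_i$. Suppose that $y\ge_Tz$ computes a tree $T$ with $[T]\cap K=\{t\}$, and choose $i$ with $t\in[S_i]$. Then $[T\cap S_i]=\{t\}$ and $t$ is $z$-bounded. Apply Fact 1.2.

(b) ⇒ (c) is immediate.

(c) ⇒ (a). Apply Theorem 5.2 with $\beta=\alpha+1$. If some $t$ lay in $K-K_0$, we would obtain a $y$ with $y^{(\alpha+1)}\le_Ty\oplus t\le_Ty^{(\alpha)}$, which is impossible. So $K=K_0$. ■

## 6. Some Applications

### 6.1: A Stronger Theory Can Be Easier to Test

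Every test of a binary sequence $x$ computes $x$. Now interleave $x$ with a function $g$, obtaining a theory $t=x\oplus g$ that makes all the old predictions and some new ones. Then $\mathrm{gr}(t)=\mathrm{gr}(g)$.

By Theorem 4.2(a), if $x$ is not recursive and $g$ has no recursive bound, then some test of $t$ fails to compute $x$. If $x$ is not hyperarithmetic and $g$ has no hyperarithmetic bound, then some test of $t$ fails to compute $x$ with any recursive number of jumps. No relation between $g$ and $x$ is required.

The tests can also be very weak. By Theorem 4.1 with $\beta=1$, every $t\le_T0'$ with no recursive bound is the only path through a low tree.

### 6.2: Basis Theorems under Background Knowledge

Kelly's Theorem 4.2.1 says that an effectively refutable complete hypothesis with finite range is recursive. His Theorem 4.2.2 says the same of a binary complete hypothesis that is effectively verifiable in the limit [4]. Say that such a statement ***holds over*** $K$ ***on a cone*** if, for some $z$ and every $y\ge_Tz$, it is true of all $t\in K$ when inquiry is over $K$ and all computation is relative to $y$.

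**Corollary 6.2.1:** Let $K\subseteq\omega^\omega$ be arbitrary.

(a) Kelly's Theorem 4.2.2 holds over $K$ on a cone $\Leftrightarrow$ $K\cap2^\omega$ is $F_\sigma$.

(b) Kelly's Theorem 4.2.1 holds over $K$ on a cone $\Leftrightarrow$ $K\cap k^\omega$ is $F_\sigma$ for every finite $k$.

*Proof:* For $t\in K\cap k^\omega$, an oracle tests $t$ over $K$ just when it tests $t$ over $K\cap k^\omega$, since we may delete from a tree all nodes with an entry $\ge k$. A subset of $k^\omega$ is $\sigma$-compact just when it is $F_\sigma$. Now apply Fact 1.1 and Theorem 5.3. For (b), join the oracles $z$ obtained for the various $k$. ■

The $F_\sigma$ sets are the hypotheses that an ideal scientist can verify in the limit [4, Theorem 3.1]. So with finitely many possible observations, the basis theorems survive exactly those assumptions that could themselves be verified in the limit.

The unrelativized question has no topological answer. Over $K=\{t\}$, with $t$ binary, the unrelativized theorems hold if $t$ is recursive and fail otherwise.

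### 6.3: Laws with Initial Conditions

A deterministic law is a function $F:E\to Y$ from initial conditions to outcomes. For data sequences, an ideal scientist can refute the law with certainty just when its graph is closed in $E\times Y$. One may ask whether the predictions of such a law must at least be Borel in the initial conditions. The passage below between countable decompositions and Turing reductions is standard (see [6]).

**Corollary 6.3.1:** For any separable metrizable space $Y$, the following are equivalent. Here $F$ ranges over functions with closed graph from subspaces $E$ of $2^\omega$ into $Y$.

(a) $Y$ is $\sigma$-compact.

(b) Every such $F$ is Borel.

(c) Every such $F$ is a union of countably many functions, each Borel on its own domain.

*Proof:* (a) ⇒ (b). Each closed subset of $Y$ is a countable union of compact sets. The preimage of a compact set $L$ is closed in $E$, being the projection of a closed subset of $E\times L$.

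(b) ⇒ (c) is immediate.

(c) ⇒ (a). Embed $Y$ in the Hilbert cube, and let $\rho$ map $2^\omega$ continuously onto the cube. Put $K=\rho^{-1}[Y]$. Let $E$ be the set of binary trees $S$ for which $[S]\cap K$ has exactly one member $t_S$, and let $F(S)=\rho(t_S)$. For each finite binary sequence $w$, the set
$$R_w=\{(S,\rho(x)):S\text{ is a binary tree and }w\subset x\in[S]\}$$
is compact. The graph of $F$ is $R_\varnothing\cap(E\times Y)$, so it is closed.

For $S\in E$ we have $w\subset t_S\Leftrightarrow(S,F(S))\in R_w$. Hence $S\mapsto t_S$ is Borel on each set on which $F$ is Borel. A Borel map from a subspace of $2^\omega$ into $2^\omega$ extends to a total Borel map [3, 12.2]. So by (c), there are countably many total Borel maps such that each $t_S$ is the value at $S$ of one of them.

Let $z$ compute codes for these maps and a presentation of an ordinal $\alpha$ above their ranks. Then $t_S\le_T(z\oplus S)^{(\alpha)}$ for all $S\in E$. By Fact 1.1 and Theorem 5.3, $K$ is $\sigma$-compact. So is $Y=\rho[K]$. ■

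### 6.4: Beyond a Fixed Number of Jumps

In Theorem 5.3(c), the ordinal $\alpha$ is fixed before $y$. The theorem becomes false if we require only that $t$ be hyperarithmetic in $y$. A second boundary then appears, and this one does depend on the definability of $K$. Let $\mathcal O^y$ be the hyperjump of $y$.

**Proposition 6.4.1:** Let $K\subseteq2^\omega$.

(a) If $K$ is analytic, or is a Bernstein set, then there is a $z$ such that $t$ is hyperarithmetic in $y$ whenever $y\ge_Tz$ tests $t$ over $K$.

(b) Assume projective determinacy. If $K$ is projective but not analytic, then there is a $z$ such that every $y\ge_Tz$ tests some $t$ over $K$ with $\mathcal O^y\le_Ty\oplus t$.

*Proof:* (a) Each member of a countable $\Sigma^1_1(y)$ set is hyperarithmetic in $y$ [10]. If $K$ is $\Sigma^1_1(z)$, apply this to $[T]\cap K$, where $T$ is the binary tree given by the test. If $K$ is Bernstein, apply it to $[T]$. This set is countable, since otherwise it would contain two disjoint perfect sets, each meeting $K$.

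(b) The set $B=\{y\oplus\mathcal O^y:y\in2^\omega\}$ is $\Pi^1_1$. Since $K$ is not analytic, it is not a continuous preimage of the complement of $B$. By Wadge's lemma, $B=f^{-1}[K]$ for some continuous $f:2^\omega\to2^\omega$. Let $z$ code $f$, and let $y\ge_Tz$.

The $\Pi^0_1(y)$ class $\{f(y\oplus x):x\in2^\omega\}$ meets $K$ only in $t=f(y\oplus\mathcal O^y)$, so $y$ tests $t$ over $K$. Moreover, $\mathcal O^y$ is the only member of the $\Pi^0_1(y\oplus t)$ class $\{x\in2^\omega:f(y\oplus x)=t\}$. Apply Fact 1.2. ■

## 7. Conclusion

The sets computable from the $\alpha$th jump of every test of a complete hypothesis have been determined for every hypothesis and every recursive $\alpha$. Below the growth rank, tests need have nothing in common beyond $0^{(\alpha)}$. From the growth rank on, they all yield the whole theory, and there is a least jump. Over arbitrary background knowledge, the relativized basis theorem either holds outright or fails at every countable level, and $\sigma$-compactness decides which. It remains to carry out the corresponding analysis for incomplete hypotheses, where the singleton $\{t\}$ is replaced by an arbitrary closed set.
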